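# The sharp range of melonic universality for Gaussian random tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a complex Gaussian tensor with $D\ge3$ indices of size $N$. For fixed connected melonic graphs $B_1,\dots,B_n$, the rescaled connected integral of $B_1(T)\cdots B_n(T)$ is known to converge to a *melonic polynomial*, which depends only on the numbers $2p_i$ of vertices. We let the graphs grow with $N$ and determine how far this universality extends. For fixed $D$ and $n$, the integral is asymptotic to the melonic polynomial if and only if
$$\Lambda=N^{2-D}\sum_f\binom{\ell_f}{2}+N^{-D}\sum_i\binom{p_i}{2}\longrightarrow0,$$
where the $\ell_f$ are the face lengths of the maximal Wick contractions of the $B_i$. When $\Lambda$ is bounded, the relative error is of exact order $\Lambda$, and we compute the asymptotics that replace the melonic polynomial. A single trace then behaves like a power of $T\cdot\bar T$ times a product of Bessel functions, one for each face. We also give explicit two-sided bounds that hold for all $N$, $D$ and $n$.

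## 1. Introduction

A matrix integral already shows the phenomenon studied here.

**Example 1.1.** Let $G$ be an $N\times N^{D-1}$ matrix of independent centred complex Gaussians of variance $N^{1-D}$, and put $\varepsilon=N^{2-D}$. The planar Wick contractions contribute to $N^{-1}\mathbb E\operatorname{Tr}(GG^*)^p$ the Narayana polynomial
$$\sum_{k\ge0}\frac1p\binom pk\binom p{k+1}\varepsilon^k=1+\binom p2\varepsilon+\cdots .$$
For fixed $p$ it tends to $1$. For $p\sim t\varepsilon^{-1/2}$ it tends instead to the Bessel function $\sum_k t^{2k}/(k!(k+1)!)=I_1(2t)/t$. If $G$ is read as a tensor with $D$ indices, this trace is a melonic invariant. So a large melon can detect $D$. $\diamond$

Gurău's universality theorem [Gu] describes the large-$N$ expectations of fixed invariants. Pérez Sánchez [PS, Thm. 4.2] proved that the leading order of a connected Gaussian integral of fixed melons depends neither on their shapes nor on $D$, and conjectured its value. Smith [Sm, Cor. 1.3] proved that conjecture by replacing each melon by a power of $T\cdot\bar T$. He also allowed one graph to be non-melonic, a case not treated here. In all three results the graphs are fixed before $N\to\infty$.

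The scale $N^{2-D}$ of the first corrections is familiar from double scaling [BGRT]. Diaz [Di, Sec. 4] observed, for the invariant of Example 1.1, that subleading contractions can compete with the leading one when the degree grows with $N$. For matrices, traces of growing degree are a classical subject [SS].

We treat melons of arbitrary shape and size. For fixed $D$ and $n$, Theorem 4.1 gives a necessary and sufficient condition for universality, with the exact order of the error. Its case of fixed graphs is [PS, Thm. 4.2] together with [Sm, Cor. 1.3]. Theorem 4.2 gives the asymptotics in the window of bounded $\Lambda$, where universality is lost.

For fixed graphs it is enough to identify the maximal Wick contractions. Here all $(p_1+\dots+p_n)!$ contractions must be summed. We bound their amplitudes by a dimension count (Lemma 3.1) and their number by an estimate that is uniform over all melons (Lemma 2.5).

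### 1.1. The integrand

Throughout, $N\ge2$, $D\ge3$, and
$$M=N^D,\qquad \varepsilon=N^{2-D}=N^2/M .$$
A $D$-coloured graph $B$ is a bipartite graph with one edge of each colour $1,\dots,D$ at every vertex. To obtain the invariant $B(T)$, place $T\in(\mathbb C^N)^{\otimes D}$ at the white vertices and $\bar T$ at the black ones, and contract the $c$-th indices along the edges of colour $c$. For connected $B$ we write $b=B(T)/N$.

We use the usual description by permutations (see e.g. [CGL]). Group the vertices into white–black pairs, called *points*. Put $\tau_c(u)=v$ if the edge of colour $c$ at the white vertex of $u$ ends at the black vertex of $v$. A Wick contraction is encoded in the same way by a permutation $\sigma$ of the points.

We write $|\sigma|$ for the number of points minus the number of cycles of $\sigma$. This is the least number of transpositions with product $\sigma$.

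### 1.2. Tensor integrals

The entries of $T$ are independent centred complex Gaussians with $\mathbb E|T_{a_1\dots a_D}|^2=N^{1-D}$. Let $B_1,\dots,B_n$ be connected, with point sets $X_1,\dots,X_n$ of sizes $p_1,\dots,p_n$. Let $X$ be their disjoint union and $P=\sum_ip_i$.

A permutation $\sigma$ of $X$ is *connected* if it preserves no nonempty proper union of the $X_i$. By Wick's theorem the connected integral, or joint cumulant, is
$$\kappa(b_1,\dots,b_n)=\sum_{\sigma\text{ connected}}w(\sigma),\qquad w(\sigma)=N^{P-n-\sum_c|\sigma^{-1}\tau_c|}.\tag{1.1}$$
We compare it with the melonic polynomial of [PS]:
$$\mathrm{Mel}_n=p_1\cdots p_n\frac{(P-1)!}{(P-n+1)!},\qquad R=\frac{M^{n-1}\kappa(b_1,\dots,b_n)}{\mathrm{Mel}_n}.\tag{1.2}$$
The numerator of $R$ is the integral $N^{(D-1)n-D}\int^{\rm conn}B_1\cdots B_n\,d\mu_0$ of [PS]. The known result is that $R\to1$ for fixed melons.

## 2. Melonic graphs

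A *melon* is a connected graph obtained from the two-vertex graph by successive dipole insertions. An insertion cuts an edge of some colour $c$ and places there two new vertices, joined by the other $D-1$ colours.

As points we take the initial pair and the inserted pairs. Then $\sigma=\mathrm{id}$ is the maximal Wick contraction of [PS]. Its faces are the cycles of $\tau_1,\dots,\tau_D$, and we call them the *faces of the melon*. The length $\ell_f$ of a face $f$ is its number of points.

**Lemma 2.1 (Incidence tree).** *A coloured graph with given points is a melon with those points if and only if the incidence graph between the points and the cycles of the $\tau_c$ is a tree.*

*Proof.* An insertion attaches a new point to one existing face and to $D-1$ new faces of length one, so it preserves the tree property. Conversely, take such a tree with at least two points and delete the faces of length one. A leaf of the remaining tree is a point in exactly one face of length at least two, that is, a dipole. Remove it and use induction. $\square$

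In particular, two points share at most one face, and $\sum_c|\tau_c|=\sum_f(\ell_f-1)=p-1$.

**Definition 2.2.** Two distinct points are *adjacent* if they share a face. This defines a graph $\mathcal G$ on the points. For a melon $B$ with $p$ points, put
$$A=A(B)=\sum_f\binom{\ell_f}2,\qquad \Lambda(B)=\varepsilon A+\frac1M\binom p2 .$$
The *pieces* of a set $S$ of points are the components of the induced graph $\mathcal G[S]$. Their number is $m(S)$.

The graph $\mathcal G$ has $A$ edges, and its degrees are at most $D\sqrt{2A}$.

**Example 2.3.** Always $p-1\le A\le\binom p2$. The upper bound is attained by the *cyclic* melon of Example 1.1, which has a face of length $p$. The lower bound is attained by the *zigzag* melon, whose nontrivial faces are $\{1,2\},\{2,3\},\dots,\{p-1,p\}$, coloured alternately $1$ and $2$.

**Lemma 2.4 (Small connected sets).** *Let $A_*\ge\max(A,1)$ and $j\ge2$. Then $\mathcal G$ has $O(A_*^{j/2})$ connected sets of $j$ points. Only $O(A_*^{j/2-1/6})$ of them are not contained in a face. The constants depend on $j$ and $D$.*

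*Proof.* For the first bound, start from an edge and add neighbours one at a time.

A connected set not contained in a face contains a path of two edges that lie in different faces. It suffices to show that there are $O(A_*^{4/3})$ such paths. At most $2A\cdot DA_*^{1/3}$ of them use a face of length at most $A_*^{1/3}$. Since $\sum_{\ell_f\ge2}\ell_f^2\le4A$, the longer faces have total length at most $4A_*^{2/3}$. Two faces meet in at most one point, so at most $16A_*^{4/3}$ paths use two of the longer faces. $\square$

The next estimate controls sets of unbounded size. It will be essential that $\omega$ can be arbitrarily small.

**Lemma 2.5 (Sets without isolated points).** *For every $\omega>0$ there is $\delta=\delta(\omega,D)\in(0,\frac12)$ such that, for every melon and all $0<y,t\le\delta$,*
$$\sum_{S}y^{|S|}\,t^{m(S)}\le\exp(\omega y^2A).$$
*The sum runs over the sets $S$ all of whose pieces have at least two points.*

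*Proof.* Put $\eta=1/(4eD)$. Call a face *short* if $\ell_f\le\eta/y$, and *long* otherwise. The edges in short faces form a graph $\mathcal G_0$ with degrees at most $\Delta=1/(4ey)$.

In a graph with degrees at most $\Delta$, a vertex lies in at most $(e\Delta)^{j-1}$ connected sets of size $j$ (see [BCKL]). So the sum of $y^{|Y|}$ over the $\mathcal G_0$-connected sets $Y$ through a given point is at most $2y$. Contracting an edge at most doubles the degree bound. Hence the same sum over the sets through a given edge is at most $2y^2$.

Root the incidence tree at a point, and call the parent of a face its *top*. To each $S$ associate:

- the set $H$ of long faces that contain at least two points of $S$;
- the subset $H_0\subset H$ of faces whose top is not in $S$;
- the set $Q\subset S$ of tops of the faces in $H\setminus H_0$;
- the union $U$ of the faces in $H$ and of the $\mathcal G_0$-neighbourhoods of the points of $Q$.

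The pair $(H,H_0)$ determines $Q$ and $U$, and
$$|Q|\ge|H\setminus H_0|/D,\qquad |U|\le\sum_{f\in H}\ell_f+\Delta|Q| .$$

Split $S\setminus Q$ into $\mathcal G_0$-components. A component that misses $U$ has no further $\mathcal G$-neighbour in $S$. It is therefore a piece of $S$, and it contains an edge.

Each piece, together with the faces carrying its edges, forms a subtree of the incidence tree. A face of $H_0$ is the node of its subtree nearest to the root. So distinct faces of $H_0$ belong to distinct pieces, and these pieces meet $U$. Thus $m(S)$ is at least $|H_0|$ plus the number of components that miss $U$.

Now sum separately over the components that meet $U$ and those that do not. The sets with given $(H,H_0)$ contribute at most
$$t^{|H_0|}y^{|Q|}\,e^{2y|U|}\,e^{2ty^2A}\le t^{|H_0|}(2y)^{|H\setminus H_0|/D}\,e^{2ty^2A}\prod_{f\in H}e^{2y\ell_f}.$$
With $\theta=t+(2y)^{1/D}$, the whole sum is therefore at most
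$$e^{2ty^2A}\prod_{f\text{ long},\ \ell_f\ge2}\big(1+\theta e^{2y\ell_f}\big).$$
As $\theta\to0$, we have $\sup_{z\ge\eta}z^{-2}\log(1+\theta e^{2z})\to0$. Apply this with $z=y\ell_f$ and use $\sum_{\ell_f\ge2}\ell_f^2\le4A$. $\square$

## 3. Wick contractions of large melons

From now on all the $B_i$ are melons.

### 3.1. Amplitudes

Let $S$ be the support of $\sigma$, that is, the set of points it moves. The pieces of $S$ and the nontrivial cycles of $\sigma$ generate an equivalence relation on $S$. The restrictions of $\sigma$ to its classes are the *clusters* of $\sigma$, and $k(\sigma)$ is their number. The quantity
$$\bar w(\sigma)=\varepsilon^{|\sigma|}N^{2k(\sigma)-2m(S)}$$
is the product of its values on the clusters.

Put $q_c(\sigma)=\frac12(|\sigma|+|\tau_c|-|\sigma^{-1}\tau_c|)$. It is a nonnegative integer, by the triangle inequality and parity. Since $\sum_c|\tau_c|=P-n$, formula (1.1) becomes
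$$w(\sigma)=M^{-|\sigma|}N^{2\sum_cq_c(\sigma)} .\tag{3.1}$$

For a permutation $\alpha$, let $V_\alpha\subset\mathbb R^X$ consist of the vectors with zero sum on each cycle of $\alpha$. Then $\dim V_\alpha=|\alpha|$.

**Lemma 3.1 (Dimension bound).** *For every $\sigma$,*
$$M^{-|\sigma|}\le w(\sigma)\le\bar w(\sigma)\le\varepsilon^{|\sigma|}.$$
*If $\sigma$ is connected, then $|\sigma|\ge n-1$ and $w(\sigma)\le M^{1-n}\varepsilon^{|\sigma|-n+1}$.*

*Proof.* The first inequality follows from (3.1), and the third from $k(\sigma)\le m(S)$.

The space $V_\sigma+V_{\tau_c}$ consists of the vectors with zero sum on each orbit of $\langle\sigma,\tau_c\rangle$. Euler's formula for the hypermap $(\sigma,\tau_c)$, whose components have nonnegative genus, gives
$$|\sigma|+|\tau_c|+|\sigma^{-1}\tau_c|\ge2\dim(V_\sigma+V_{\tau_c}).$$
Equivalently, $q_c(\sigma)\le\dim(V_\sigma\cap V_{\tau_c})$.

The space $V=\sum_cV_{\tau_c}$ consists of the vectors with zero sum on each $X_i$. Its dimension is $P-n=\sum_c|\tau_c|$, so the sum is direct. Hence $\sum_cq_c(\sigma)$ is at most the dimension of any space that contains all the $V_\sigma\cap V_{\tau_c}$.

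One such space is $V_\sigma\cap W$, where $W$ consists of the vectors supported on $S$ with zero sum on each piece. We have $\dim W=|S|-m(S)$ and $\dim(V_\sigma+W)=|S|-k(\sigma)$. So $\dim(V_\sigma\cap W)=|\sigma|-m(S)+k(\sigma)$, which gives $w\le\bar w$.

Another such space is $V_\sigma\cap V$. For connected $\sigma$ we have $\dim(V_\sigma+V)=P-1$, and therefore
$$\dim(V_\sigma\cap V)=|\sigma|-n+1.\tag{3.2}$$
This proves the remaining claims. $\square$

Call $\sigma$ *dominant* if it is connected and $|\sigma|=n-1$. By Lemma 3.1 its weight is then $M^{1-n}$. The first assertion of the next lemma is equivalent to [Sm, Cor. 1.3]; we include a short proof.

**Lemma 3.2 (Counting contractions).** *There are $\mathrm{Mel}_n$ dominant permutations. There are at most $\mathrm{Mel}_n\,e_j(1,\dots,P-1)$ connected permutations with $|\sigma|=n-1+j$, where $e_j$ is the elementary symmetric polynomial.*

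*Proof.* Fix a permutation $\alpha$ whose cycles are $X_1,\dots,X_n$. Then $\sigma$ is dominant exactly when $\pi=\alpha\sigma$ is a $P$-cycle and $|\alpha|+|\alpha^{-1}\pi|=P-1$.

For a given $P$-cycle $\pi$, the permutations $\alpha$ satisfying this equality correspond, through their cycles, to the noncrossing partitions of $\pi$ [Bi]. By Kreweras's formula [Kr], there are $P!/(P-n+1)!$ such partitions with labelled blocks of sizes $p_1,\dots,p_n$. There are $(P-1)!$ cycles $\pi$, and $P!/\prod_ip_i$ permutations with labelled cycles of these lengths. Counting the pairs $(\alpha,\pi)$ in two ways gives $\mathrm{Mel}_n$.

Next, number the points. Every permutation has a unique Jucys–Murphy factorisation $(a_2\,2)\cdots(a_P\,P)$ with $a_v\le v$, where $(v\,v)=\mathrm{id}$. Its $|\sigma|$ nontrivial factors are the edges of a forest whose components are the cycles of $\sigma$. If $\sigma$ is connected, some $n-1$ of these factors connect the $X_i$, and their product is dominant. The other $j$ factors can be chosen in at most $e_j(1,\dots,P-1)$ ways. $\square$

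### 3.2. Single trace integrals

In this subsection $B$ is one melon with $\Lambda=\Lambda(B)\le K$, where $K\ge1$. Constants depend only on $D$ and $K$ unless stated otherwise, and $o(1)$ is uniform in $B$ as $N\to\infty$.

The case $p=1$ is trivial, so let $p\ge2$. With $\bar A=\Lambda/\varepsilon$ we have
$$1\le A\le\bar A,\qquad p\le2\bar A,\qquad p\le2N\sqrt{\bar A}.\tag{3.3}$$

**Lemma 3.3 (Large supports).** *Fix $a>0$. For $N\ge N_0(a,D,K)$, the permutations that move more than $a/\varepsilon$ points have total weight at most $De^{-1/\varepsilon}$.*

*Proof.* Let $T_c$ be $T$ written as an $N\times N^{D-1}$ matrix whose row index has colour $c$, and let $\lambda=\max_c\|T_c\|$ be the largest operator norm.

Root the incidence tree at a point and contract $B(T)$ from the leaves upwards. A point whose parent face has colour $c$ produces a matrix $T_c(\bigotimes_{c'\ne c}Y_{c'})T_c^*$. Here $Y_{c'}$ is, up to transposition, the product of the matrices produced by the other points of its $c'$-face. The root produces the number $\langle T,(\bigotimes_cY_c)T\rangle$. Since $\langle T,T\rangle\le N\lambda^2$, we obtain $|b|\le\lambda^{2p}$.

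A standard Gaussian matrix of size $n_1\times n_2$ has norm at most $C(\sqrt{n_1}+\sqrt{n_2}+r)$ outside an event of probability $O(e^{-r^2})$ [Ve, Thm. 4.4.5]. Integrating this tail gives an absolute constant $C_0\ge1$ such that, for every melon and every $N$,
$$\sum_\sigma w(\sigma)=\mathbb E\,b\le DC_0^p\qquad\text{if }p\le N^{D-1}.\tag{3.4}$$

Choose $\zeta$ with $\zeta^{a/2}\ge eC_0^{2K}$. Let $w'$ be the weight for the same melon at size $N'=\lfloor N/\zeta\rfloor$. By Lemma 3.1, $w(\sigma)=N^{-E}$ with an exponent $E\ge|\sigma|$ that does not depend on $N$. Hence $w(\sigma)\le\zeta^{-|\sigma|}w'(\sigma)$.

For large $N$ we have $p\le2K/\varepsilon\le N'^{D-1}$, so (3.4) applies to $w'$. The permutations in question satisfy $|\sigma|\ge a/(2\varepsilon)$. Their total weight is thus at most $D\zeta^{-a/(2\varepsilon)}C_0^{2K/\varepsilon}\le De^{-1/\varepsilon}$. $\square$

**Proposition 3.4 (Sum of all corrections).** *We have $\sum_{\sigma\ne\mathrm{id}}w(\sigma)\le C\Lambda$.*

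*Proof.* Let $Z_s$ be the sum of $\bar w$ over the permutations that have one cluster and move $s$ points. We claim that there is $a=a(D,K)\in(0,1]$ such that, for large $N$,
$$Z_s\le C\Lambda\,2^{-s}\qquad(2\le s\le a/\varepsilon).\tag{3.5}$$

A permutation with a given support of size $s$ has $j=|\sigma|\ge s/2$. For each such $j$ there are at most $(s^2/2)^j/j!\le(es)^j$ of them. For $\varepsilon s\le1$ it follows that
$$Z_s\le(e^4\varepsilon s)^{s/2}\sum_{|S|=s}N^{2-2m(S)}.\tag{3.6}$$
Take $\omega=e^{-10}/(4K)$, the corresponding $\delta$ from Lemma 2.5, and $t=\min(\delta,\sqrt\omega)$. Assume $N\ge1/t$.

*Case $s\le\delta^2\omega\bar A$.* Let $S$ have $m_1$ isolated points and $m_2$ larger pieces. Since $s\ge2$, we have $m_1+2m_2\ge2$, so
$$N^{2-2m(S)}=N^{-m_1}N^{2-m_1-2m_2}\le t^{-2}(t/N)^{m_1}t^{2m_2}.$$
Put $y=\sqrt{s/(\omega\bar A)}\le\delta$. Lemma 2.5 and (3.3) give
$$\sum_{|S|=s}N^{2-2m(S)}\le t^{-2}y^{-s}\exp\big(typ/N+\omega y^2A\big)\le t^{-2}y^{-s}e^{3s}.$$
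Therefore
$$Z_s\le t^{-2}(e^{10}\omega\Lambda)^{s/2}=t^{-2}\Big(\frac{\Lambda}{4K}\Big)^{s/2}\le t^{-2}\Lambda2^{-s}.$$

*Case $s>\delta^2\omega\bar A$.* By (3.3) there are at most $2^p\le L^{s/2}$ sets $S$, where $L=2^{4/(\delta^2\omega)}$. So (3.6) gives $Z_s\le(e^4L\varepsilon s)^{s/2}$. Take $a=1/(4e^4L)$. Then $Z_s\le e^4L\,\varepsilon s\,2^{2-s}$, and $\varepsilon s\le\varepsilon p\le2\Lambda$. This proves (3.5).

A permutation is determined by its set of clusters. By Lemmas 3.1 and 3.3,
$$\sum_{\sigma\ne\mathrm{id}}w(\sigma)\le\exp\Big(\sum_{2\le s\le a/\varepsilon}Z_s\Big)-1+De^{-1/\varepsilon}\le C\Lambda,$$
because $e^{-1/\varepsilon}\le\varepsilon\le\Lambda$. For the finitely many excluded values of $N$, (3.3) bounds $p$, and the sum is at most $p!\,\varepsilon\le p!\,\Lambda$. $\square$

We now identify the contractions that survive. A *chord* is an unordered pair of distinct points, and an involution is regarded as a set of disjoint chords. For a function $h$ from chords to $[0,1]$, put
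$$\varphi_f(h)=\sum_\mu\prod_{e\in\mu}\varepsilon h(e).$$
Here $\mu$ runs over the noncrossing partial matchings of the cyclically ordered face $f$.

**Proposition 3.5 (Surviving contractions).** *The permutations that are not involutions have total weight $o(1)$. So do those that move a prescribed point, uniformly in that point. Uniformly in $h$,*
$$\sum_{\sigma^2=\mathrm{id}}w(\sigma)\prod_{e\in\sigma}h(e)=\exp\Big(\frac1M\sum_eh(e)\Big)\prod_f\varphi_f(h)+o(1).\tag{3.7}$$

*Proof.* Put $A_*=K/\varepsilon$. Call a cluster *regular* if it is an involution whose support either lies in one face or consists of two non-adjacent points.

*Step 1: irregular clusters.* Fix $s$. By Lemma 2.4 and (3.3), there are $O_s(A_*^{s/2}N^{m_1})$ supports of size $s$ with $m_1$ isolated points and $m_2$ larger pieces. The clusters on these supports with $|\sigma|=j$ have total $\bar w$-weight
$$O_s\big(\varepsilon^{j-s/2}N^{2-m_1-2m_2}\big).$$
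This is $o(1)$ unless $j=s/2$ and $m_1+2m_2=2$. In that case an irregular cluster has a connected support that is not contained in a face, and Lemma 2.4 gives an extra factor $A_*^{-1/6}$.

By (3.5) and dominated convergence, the irregular clusters of size at most $a/\varepsilon$ have total $\bar w$-weight $o(1)$. Summing over the other clusters costs a bounded factor. Together with Lemma 3.3, this shows that the permutations with an irregular cluster have total weight $o(1)$.

*Step 2: crossings.* Let all clusters of $\sigma$ be regular, and fix a colour $c$. A chord of $\sigma$ that is not inside a $c$-face merges two $c$-faces which contain no other moved point. It contributes nothing to $q_c(\sigma)$.

If $j$ chords lie inside one $c$-face, they cut it into $j+1$ cycles when they do not cross, and into at most $j-1$ cycles otherwise. By (3.1), $w(\sigma)=\bar w(\sigma)$ if no face contains a crossing, and $w(\sigma)\le N^{-2}\bar w(\sigma)$ otherwise. By (3.5) and Lemma 3.3, the permutations of the second kind have total weight $o(1)$.

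*Step 3: independence.* A *configuration* consists of a noncrossing partial matching in each face and an arbitrary set of further chords, called *free*. Its weight has a factor $\varepsilon$ for each face chord and $1/M$ for each free chord. The total weight of all configurations is at most $e^\Lambda$. Deleting chords from a configuration leaves a configuration, which implies:

$(*)$ The configurations containing prescribed chords have total weight at most $e^K$ times the product of the weights of those chords.

The involutions left by Steps 1 and 2 correspond bijectively, with equal weights, to the configurations that have none of the following defects. We bound the weight of each defect by $(*)$.

- A free chord has adjacent ends. The weight is $O(A/M)=O(N^{-2})$.
- A free chord and another chord have equal or adjacent ends. The weight is $O(\Lambda\sqrt{A_*}\,p/M)=O(N^{-1})$.
- Face chords of two different faces have equal or adjacent ends. They span a connected set of three or four points that is not contained in a face. By Lemma 2.4 the weight is $O(\varepsilon^2A_*^{11/6})=o(1)$.

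Likewise, the configurations that use a prescribed point have weight $O(\varepsilon\sqrt{A_*}+p/M)=o(1)$.

After inserting the factors $h(e)\le1$, the sum over all configurations is $\prod_e(1+h(e)/M)\prod_f\varphi_f(h)$. This gives (3.7). $\square$

### 3.3. Multi-trace integrals

We reduce several traces to one by the gluing operation of the Schwinger–Dyson equations (see [Bo]). Put $\Lambda=\sum_i\Lambda(B_i)$.

A *chord tree* is a set of $n-1$ chords that projects onto a spanning tree of $\{1,\dots,n\}$. There are $(n-2)!/\prod_i(d_i-1)!$ labelled trees with degrees $d_i$. Hence the number of chord trees is
$$\Theta=p_1\cdots p_nP^{n-2}\le n^n\,\mathrm{Mel}_n .$$
For $n\ge2$, Vandermonde's identity shows that the number of those whose chords are pairwise disjoint is
$$p_1\cdots p_n\prod_{j=0}^{n-3}(P-n-j)=\Theta\,\big(1+O_n(1/P)\big).\tag{3.8}$$

A *skeleton* is a chord tree whose chords are oriented, with distinct sources and distinct targets. A permutation $\sigma$ *contains* it if $\sigma(u)=v$ for each of its arcs $u\to v$. Every connected permutation contains a skeleton.

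**Lemma 3.6 (Gluing).** *A skeleton $\mathfrak t$ determines a melon $B^{\mathfrak t}$ with $\Lambda(B^{\mathfrak t})\le n\Lambda$. The permutations containing $\mathfrak t$ correspond bijectively to the Wick contractions $\sigma'$ of $B^{\mathfrak t}$, and*
$$w(\sigma)=M^{1-n}w(\sigma'),\qquad|\sigma|=|\sigma'|+n-1 .$$

*Proof.* For an arc $u\to v$, delete the white vertex of $u$ and the black vertex of $v$, and reconnect the loose edges colour by colour. The two remaining vertices of $u$ and $v$ form one *glued* point. For each colour, the faces through $u$ and $v$ merge into one face, in which their other points form two consecutive intervals.

The two incidence trees are thereby identified along a star, so the result is a melon by Lemma 2.1. The operation preserves the number of faces of the Wick-contracted graph and the number of cycles of $\sigma$. It removes one propagator $N^{1-D}$ and one normalisation $1/N$. Repeat it for all arcs.

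Each face of $B^{\mathfrak t}$ is made of at most one face from each $B_i$, because $\mathfrak t$ is a tree. The quantities $\ell_f-1$ and $p-1$ add under gluing. Finally, for at most $n$ numbers $z_i\ge0$, the Cauchy–Schwarz inequality gives $\binom{1+\sum z_i}2\le n\sum_i\binom{1+z_i}2$. $\square$

## 4. The range of universality and the crossover

### 4.1. The criterion

**Theorem 4.1 (Sharp range of universality).** *Let $N\ge2$ and $D\ge3$, and let $B_1,\dots,B_n$ be connected $D$-coloured melons. Put $\Lambda=\sum_i\Lambda(B_i)$ and let $R$ be the ratio (1.2). Then*
$$1+\frac{\Lambda}{4n^2}\ \le\ R\ \le\ \prod_{j=1}^{P-1}\big(1+jN^{2-D}\big).\tag{4.1}$$
*For every $K$ there is a constant $C=C(n,D,K)$ such that*
$$R\le1+C\Lambda\qquad\text{whenever }\Lambda\le K.\tag{4.2}$$
*In particular, for fixed $n$ and $D$ and arbitrary $N$-dependent melons, $R\to1$ if and only if $\Lambda\to0$.*

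*Proof.* The dominant permutations contribute exactly $1$ to $R$. The upper bound in (4.1) follows from Lemmas 3.1 and 3.2 by summing over $j$.

For (4.2), sum over the skeleta, of which there are at most $2^{n-1}\Theta$. Lemma 3.6 and Proposition 3.4 give
$$(R-1)\,\mathrm{Mel}_n\le\sum_{\mathfrak t}\sum_{\sigma'\ne\mathrm{id}}w(\sigma')\le2^{n-1}\Theta\cdot Cn\Lambda .$$
Now use $\Theta\le n^n\mathrm{Mel}_n$.

For the lower bound, take a dominant $\sigma_0$ and distinct points $u,v$ of one $X_i$. By (3.2), the vector $\mathbf 1_u-\mathbf 1_v\in V$ is not in $V_{\sigma_0}$. So $u$ and $v$ lie in different cycles of $\sigma_0$. Hence $\sigma=\sigma_0\cdot(u\,v)$ is connected, $|\sigma|=n$, and $w(\sigma)\ge M^{-n}$.

Suppose in addition that $u$ and $v$ share a face of colour $c$. We have $V_{\sigma_0^{-1}\tau_c}\subset V_{\sigma_0}+V_{\tau_c}$. Since $q_c(\sigma_0)=0$, comparing dimensions shows that this inclusion is an equality. So $u$ and $v$ lie in one cycle of $\sigma_0^{-1}\tau_c$, and $(u\,v)$ splits that cycle. Thus $q_c(\sigma)=1$ and $w(\sigma)\ge\varepsilon M^{1-n}$.

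The sum of $w(\sigma)$ over all pairs $(\sigma_0,\{u,v\})$ is therefore at least $\frac12\Lambda M^{1-n}\mathrm{Mel}_n$. A given $\sigma$ moves at most $2n$ points, among them $u$ and $v$. So it arises from at most $2n^2$ pairs. $\square$

The bound (4.1) involves no unspecified constant. It gives $R\to1$ whenever $P^2N^{2-D}\to0$, even if $n$ grows, or if $N$ is fixed and $D\to\infty$.

### 4.2. Solving the integrals in the critical window

Define
$$\psi(z)=\sum_{k\ge0}\frac{z^k}{k!(k+1)!}=\frac{I_1(2\sqrt z)}{\sqrt z},\qquad \Phi(B)=\prod_f\psi\big(\varepsilon\ell_f(\ell_f-1)\big).$$

For several traces we need some notation. Let $\mathfrak t$ be a chord tree with pairwise disjoint chords, oriented in any way, and let $r\in[0,1]^{\mathfrak t}$. Put $r_{ii}=1$. For $i\ne j$, let $r_{ij}$ be the minimum of $r$ along the path from $i$ to $j$ in $\mathfrak t$.

For a chord $e$ of $B^{\mathfrak t}$, put $h_r(e)=0$ if $e$ contains a glued point. Otherwise $e$ joins some $X_i$ to some $X_j$, and we put $h_r(e)=r_{ij}$.

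**Theorem 4.2 (Crossover).** *Fix $D\ge3$, $n$ and $K$. Let $N\to\infty$, and let $B_1,\dots,B_n$ be $N$-dependent connected melons with $\Lambda\le K$.*

*(a) For each $i$,*
$$\mathbb E\,b_i=(1+o(1))\,e^{p_i^2/(2M)}\,\Phi(B_i).$$

*(b) If $n\ge2$ and $P\to\infty$, then*
$$\kappa(b_1,\dots,b_n)=\frac{1+o(1)}{M^{n-1}}\sum_{\mathfrak t}\int_{[0,1]^{\mathfrak t}}\exp\Big(\sum_{i,j}\frac{r_{ij}p_ip_j}{2M}\Big)\prod_{f\text{ face of }B^{\mathfrak t}}\varphi_f(h_r)\,dr,\tag{4.3}$$
*where $\mathfrak t$ runs over the chord trees with pairwise disjoint chords.*

*(c) Under the assumptions of (b), put $\gamma=\varepsilon\max_{i\ne j}A(B_i)A(B_j)/(p_ip_j)$. Then*
$$\kappa(b_1,\dots,b_n)=\big(1+o(1)+O(\gamma)\big)\prod_i\mathbb E\,b_i\ \sum_{G}\prod_{ij\in G}\big(e^{p_ip_j/M}-1\big),\tag{4.4}$$
*where $G$ runs over the connected simple graphs on $\{1,\dots,n\}$.*

If $P$ stays bounded, then $\Lambda\to0$ and Theorem 4.1 already gives the asymptotics.

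*Proof.* (a) We drop the index $i$. Proposition 3.5 with $h=1$ gives $\mathbb E\,b=(1+o(1))e^{p^2/(2M)}\prod_f\varphi_f(1)$. For a face of length $\ell\ge2$, Catalan's count gives
$$\varphi_f(1)=\sum_k\frac{\ell(\ell-1)\cdots(\ell-2k+1)}{k!(k+1)!}\,\varepsilon^k .$$
Compare this with $\psi(z_f)$, where $z_f=\varepsilon\ell(\ell-1)$. The terms $k=0,1$ agree. For $k\ge2$, the ratio of the two terms lies in $[1-2k^2/\ell,\,1]$. Hence
$$0\le\psi(z_f)-\varphi_f(1)\le Cz_f^2/\ell\le C'z_f\sqrt\varepsilon .$$
Since $\sum_fz_f\le2K$, we get $\prod_f\varphi_f(1)=(1+O(\sqrt\varepsilon))\,\Phi(B)$.

(b) We first discard the connected permutations that are not involutions. Choose a skeleton in each of them.

By (3.8), only $o(\Theta)$ skeleta have two chords with a common point. Each of these contributes $O(M^{1-n})$, by Lemma 3.6 and Proposition 3.4. For any other skeleton, $\sigma$ is an involution as soon as $\sigma'$ is an involution fixing the glued points. By Proposition 3.5, the remaining $\sigma'$ have total weight $o(1)$. The discarded weight is therefore $o(\Theta M^{1-n})$.

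For the involutions we use the forest formula [BK, AR], in the following form. For a multigraph $\Gamma$ on $\{1,\dots,n\}$, loops allowed,
$$\mathbf 1[\Gamma\text{ connected}]=\sum_{\mathfrak t\text{ spanning tree of }\Gamma}\ \int_{[0,1]^{\mathfrak t}}\ \prod_{ij\in\Gamma\setminus\mathfrak t}r_{ij}\ dr.\tag{4.5}$$
To verify it, give the edges independent uniform labels in $[0,1]$. The term of $\mathfrak t$ is the probability that $\mathfrak t$ is the spanning tree with the largest sum of labels.

Apply (4.5) to the multigraph formed by the chords of an involution, and glue along $\mathfrak t$. By Lemma 3.6, the connected involutions contribute exactly
$$M^{1-n}\sum_{\mathfrak t}\int\sum_{\sigma'^2=\mathrm{id}}w(\sigma')\prod_{e\in\sigma'}h_r(e)\,dr .$$
Now apply (3.7). The total error is $o(\Theta M^{1-n})$. The integrand in (4.3) is at least $1$, so by (3.8) this is a relative error $o(1)$.

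(c) Call a chord in a face of $B^{\mathfrak t}$ *mixed* if it joins unglued points of two different melons. Gluing preserves the cyclic order within each original face. Chords that come from different original faces do not cross: perform last the gluing that separates the two faces, so that they lie in two disjoint intervals.

It follows that the terms of $\prod_f\varphi_f(h_r)$ without mixed chords are exactly the terms of $\prod_i\prod_{f\text{ face of }B_i}\varphi_f(1)$ that avoid the ends of $\mathfrak t$. These ends have degree $O(\varepsilon^{-1/2})$ in $\mathcal G$. By $(*)$ and the proof of (a),
$$\prod_f\varphi_f(h_r)=\prod_i\Phi(B_i)+O\big(\sqrt\varepsilon+\varepsilon\,\nu(\mathfrak t)\big),$$
where $\nu(\mathfrak t)$ is the number of mixed chords.

We have $\nu(\mathfrak t)\le\sum\deg u\,\deg v$, summed over the ends $u,v$ of $\mathfrak t$ that lie in different melons. Among all chord trees over a given tree on $\{1,\dots,n\}$, the ends are independent and uniform. A uniform point of $X_i$ has mean degree $2A(B_i)/p_i$. Hence $\sum_{\mathfrak t}\varepsilon\nu(\mathfrak t)=O(\gamma\Theta)$.

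The exponential in (4.3) is bounded. So, up to a relative error $o(1)+O(\gamma)$, we may replace the product over faces by $\prod_i\Phi(B_i)$ and, by (3.8), sum over all chord trees. The diagonal terms of the exponential complete $\prod_i\Phi(B_i)$ to $\prod_i\mathbb E\,b_i$. With $z_{ij}=p_ip_j/M$, what remains is
$$\sum_{\text{trees }\mathcal T}\ \prod_{ij\in\mathcal T}z_{ij}\int e^{\sum_{i<j}r_{ij}z_{ij}}\,dr=\sum_G\prod_{ij\in G}(e^{z_{ij}}-1).$$
This identity is (4.5), summed over the loopless multigraphs with multiplicities $m_{ij}$ and weights $\prod_{i<j} z_{ij}^{m_{ij}}/m_{ij}!$. $\square$

**Remark 4.3.** Let $L_i$ be the largest face length of $B_i$. Then $\sqrt\varepsilon L_i=O(1)$ and
$$\sqrt\varepsilon\,A(B_i)/p_i\le\min\big(\sqrt\varepsilon L_i,\ K/(\sqrt\varepsilon\,p_i)\big).$$
So $\gamma\to0$ unless, along a subsequence, two of the melons have both $p_i$ and $L_i$ of order $N^{(D-2)/2}$.

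The term $O(\gamma)$ cannot be dropped. Take two cyclic melons of the same colour with $p_i\sim t\varepsilon^{-1/2}$. The matchings made of one mixed chord already add $t^2/2+o(1)$ to the integral in (4.3).

## 5. Applications

### 5.1. Thresholds and limit laws

**Corollary 5.1 (The two thresholds).** *Fix $n$ and $D\ge3$, and prescribe sizes $p_i=p_i(N)$.*

1. *$R\to1$ for every choice of melons of these sizes if and only if $\max_ip_i=o(N^{(D-2)/2})$.*
2. *$R\to1$ for some choice if and only if $\max_ip_i=o(N^{\min(D-2,\,D/2)})$.*

*Proof.* By Example 2.3, cyclic melons maximise $\Lambda$ and zigzag melons minimise it. Apply Theorem 4.1. $\square$

The universal measure of [PS] is built from cyclic melons of rank three. As the size grows, these are the first melons to leave the universal regime.

The next statement extends Smith's radial reduction to the critical window, where it acquires the factor $\Phi(B)$.

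**Corollary 5.2 (Law of a large melon).** *Fix $D\ge3$, let $B$ be an $N$-dependent melon with $\Lambda(B)$ bounded, and put $x=T\cdot\bar T/N$. Then*
$$\mathbb E\,\big|b-\Phi(B)\,x^p\big|^2\to0 .$$
*If moreover $p/N^{D/2}\to u$, then $b/\Phi(B)$ converges in law to $e^{uZ}$, where $Z$ is a standard real Gaussian.*

*Proof.* Write $b=x^p\beta$. The factor $\beta$ depends only on the direction of $T$, so it is independent of $x$. The variable $Mx$ has the Gamma law of shape $M$. Hence, for $k=O(\sqrt M)$,
$$\mathbb E\,x^k=\prod_{j<k}(1+j/M)=(1+o(1))\,e^{k^2/(2M)}.$$
Theorem 4.2(a) now gives $\mathbb E\beta=\Phi(B)+o(1)$.

The conjugate $\bar b$ comes from the melon with permutations $\tau_c^{-1}$, which has the same face lengths. We claim that
$$\kappa(b,\bar b)=(\mathbb Eb)^2\big(e^{p^2/M}-1\big)+o(1).$$
Pass to a subsequence along which $p^2/M$ converges. If the limit is zero, both sides tend to zero by (4.2). Otherwise $\gamma\to0$ by Remark 4.3, and (4.4) applies.

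Thus $\mathbb E|b|^2=\Phi(B)^2e^{2p^2/M}+o(1)$, and so $\mathbb E|\beta|^2=\Phi(B)^2+o(1)$. Hence $\beta-\Phi(B)\to0$ in $L^2$. Since $\mathbb E\,x^{2p}$ is bounded, the first claim follows. The second follows from the central limit theorem for $\sqrt M(x-1)$. $\square$

For the two extreme shapes and fixed $t>0$, this gives the following limits.

| melon | rank | size $p\sim$ | limit in law of $B(T)/N$ |
|---|---|---|---|
| cyclic | $D\ge3$ | $tN^{(D-2)/2}$ | $I_1(2t)/t$ |
| zigzag | $D=3$ | $tN$ | $e^{t}$ |
| zigzag | $D=4$ | $tN^2$ | $e^{t+tZ}$ |
| zigzag | $D\ge5$ | $tN^{D/2}$ | $e^{tZ}$ |

Both aspects of the twofold universality fail at $p\sim t\sqrt N$. There the cyclic melon of rank three has limit $I_1(2t)/t>1$. The zigzag melon of rank three and the cyclic melon of rank four still have limit $1$.

### 5.2. Interacting theories

Fix melons $B_0,B_1,\dots,B_m$, and perturb the Gaussian measure by the factor $\exp(-N^{D-1}\sum_{i\ge1}g_iB_i/p_i)$, as in [PS, Thm. 5.1]. The term of order $k$ in the formal expansion of the expectation of $b_0$ is
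$$a_k^{(N)}=\frac{(-M)^k}{k!}\sum_{i_1,\dots,i_k\ge1}\frac{g_{i_1}\cdots g_{i_k}}{p_{i_1}\cdots p_{i_k}}\ \kappa(b_0,b_{i_1},\dots,b_{i_k}).$$
At fixed $N$ this series diverges in general. The limit of each term is given in [Sm, Cor. 1.4]. Since (4.1) is explicit in $n$, we can sum a growing number of terms.

**Corollary 5.3 (Truncated perturbation series).** *Let $g_1,\dots,g_m\in\mathbb C$ satisfy $1+\sum_i|g_i|\xi^{p_i}<\xi$ for some $\xi>1$. Let $k_N\to\infty$ with $k_N=o(N^{D-2})$. Then*
$$\sum_{k\le k_N}a_k^{(N)}\longrightarrow y^{p_0},$$
*where $y$ is the unique solution of $y+\sum_ig_iy^{p_i}=1$ with $|y-1|<\xi-1$.*

*Proof.* Let $U(y)=\sum_ig_iy^{p_i}$. By (4.1), $a_0^{(N)}\to1$, and for $k\ge1$
$$a_k^{(N)}\to\frac{(-1)^k}{k!}\frac{d^{k-1}}{dy^{k-1}}\Big[p_0y^{p_0-1}U(y)^k\Big]_{y=1}.$$
On the circle $|y-1|=\xi-1$ we have $|U|<\xi-1$. By Lagrange's inversion theorem, the root is unique and these limits sum to $y^{p_0}$.

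The same theorem applies with $g_i$ replaced by $-\rho|g_i|$, for some $\rho>1$. This gives a convergent series of nonnegative terms. For $k\le k_N$, (4.1) bounds each ratio $R$ occurring in $a_k^{(N)}$ by $\exp(C\varepsilon(k+1)^2)$, which is at most $\rho^{k+1}$ for large $N$. Dominated convergence concludes the proof. $\square$

## 6. Conclusions

### 6.1. Summary of the results

For fixed rank and a fixed number of traces, the single parameter $\Lambda$ decides whether a Gaussian integral of melons is universal. It counts the pairs of points of each melon with weight $N^{-D}$, and adds $N^{2-D}$ for each pair that shares a face. When $\Lambda$ is bounded but does not vanish, a single trace detects its shape through its face lengths alone, and the integrals are given by Theorem 4.2.

### 6.2. Outlook

For $\Lambda\to\infty$ and fixed $n$, (4.1) shows that $R\to\infty$, but we have not determined the rate. For growing $n$, (4.1) gives a sufficient condition for universality, which we do not claim to be necessary. Finally, Corollary 5.3 concerns the perturbation series. It would be interesting to know the range of universality for large observables under the interacting measure itself.
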